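# ON THE CONDITIONING OF THE QUASI-NEWTON INVERSE LEAST SQUARES METHOD AND ITS STEP-LENGTH PARAMETERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a linear system with matrix $A_K$, the step-length parameters of the quasi-Newton inverse least squares method (QN-ILS) change neither its search space nor its approximate Jacobian. We ask whether they can be used to keep its column-scaled least squares matrix well conditioned. We work in exact arithmetic and assume that GMRes does not stagnate and that $A_H=I+A_K$ is nonsingular. With unit steps, the condition number at iteration $s$ is of order $1/\rho_s$, where $\rho_s$ is the relative residual of a second GMRes process, applied to $A_H$. If $A_H$ has a definite symmetric part, one exceptional sequence of step lengths keeps the condition number bounded, and any deviation from it is amplified exponentially. With $k$ parameters per iteration, chosen from the products already computed, the order $\rho_k/\rho_s$ is attainable. For a Gaussian perturbation of any matrix, every such rule has, with high probability, a condition number of order at least $\rho_{k+1}/\rho_s$. The constants in these estimates are explicit and independent of $s$ and $k$. We also prove a worst-case exponential lower bound for symmetric matrices.

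**Key words.** quasi-Newton method, Anderson acceleration, generalized minimal residual method, least squares, step length, condition number

**AMS subject classifications.** 65F10, 65F35, 90C53

## 1. Introduction.

Consider the linear system

$$K(p)=A_Kp-b=0, \tag{1.1}$$

where $A_K\in\mathbb R^{n\times n}$ is nonsingular and is accessible only through products $A_Kv$. We write $r_s=K(p_s)$ for the residuals and $A_H=I+A_K$ for the matrix of the fixed-point map $p\mapsto p+K(p)$.

At iteration $s$, QN-ILS [2] uses an approximation $M_s$ of $A_K^{-1}$ to form a direction $\Delta_s=M_sr_s$ and one product $q_s=A_K\Delta_s$. It then fits $M_{s+1}$ to all pairs $(q_i,\Delta_i)$ by least squares. We allow $k$ step-length parameters per iteration:

$$p_{s+1}=p_s-\sum_{i\in I_s}\theta_{s,i}\Delta_i,\qquad I_s=\{\max(0,s-k+1),\dots,s\}. \tag{1.2}$$

Haelterman, Degroote, Van Heule, and Vierendeels [5] studied the two extreme cases. For $k=1$ they showed that a step length has no lasting effect on the iterates. With no limit on $k$ they recovered GMRes. They also reported numerical instabilities, which they tentatively attributed to bad conditioning.

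This raises a question. Since the parameters do not change what the method learns, can they be spent on keeping the least squares problem well conditioned, and how many are needed?

Let $\kappa_s$ be the condition number of $[q_0|\dots|q_s]$ after its columns have been scaled to unit length. Let $\rho_s$ be the relative residual after $s$ steps of GMRes on the system $A_Hx=q_0$, which QN-ILS never sets out to solve. We assume exact arithmetic, a nonsingular $A_H$, and that GMRes for (1.1) has neither stagnated nor terminated. The answer is then as follows.

- With unit steps, $1/\rho_s\le\kappa_s\le4\kappa(A_H)^2/\rho_s$ (Theorem 4.2).
- Let $k=1$ and let $A_H$ have a definite symmetric part. One sequence of step lengths, defined through $A_H^{-1}q_0$, keeps $\kappa_s$ bounded. For any other sequence, $\kappa_s$ has an exponentially growing lower bound proportional to the first deviation (Theorem 5.3).
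- A rule that uses only the products already computed attains $\kappa_s\le C\rho_k/\rho_s$ (Theorem 5.5). For a Gaussian perturbation of any matrix, every such rule has $\kappa_s\ge c\rho_{k+1}/\rho_s$ with high probability (Theorem 5.6). Neither $c$ nor $C$ depends on $s$ or $k$.
- For fixed $k$, no deterministic rule of this kind avoids exponential growth in the worst case, even if $A_K$ and $A_H$ are symmetric and definite (Theorem 5.7).

Thus $k$ parameters typically remove the growth of about $k$ iterations, and no more.

QN-ILS with unit steps is Anderson acceleration [1] with unlimited memory, whose iterates on linear problems are described in [11, 16]. Its ill-conditioning is usually controlled by discarding columns [4, 10]. The work closest to ours concerns implementations of GMRes. The link between a GMRes residual and the conditioning of a matrix of the form $[v_1\,|\,AV_s]$ is developed in [7, 9, 17], and the conditioning of a basis of minimal residuals is analyzed in [6]. We use both ideas. To our knowledge, the role of the second system and the results on step lengths are new.

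Section 2 collects some tools, and section 3 introduces the two GMRes processes. Section 4 defines the method and treats unit steps. Section 5 treats general parameters, and section 6 gives two examples.

## 2. Preliminary definitions and lemmas.

All norms are Euclidean or spectral. For a matrix $X$ of full column rank, $\kappa(X)$ is the ratio of its extreme singular values, and $\widehat X$ is $X$ with its columns scaled to unit length. This scaling is optimal up to the square root of the number of columns [15]. We abbreviate $\kappa_K=\kappa(A_K)$ and $\kappa_H=\kappa(A_H)$.

**Lemma 2.1.** *Let $X$ have full column rank.*

(a) *If $y\ne0$ lies in the range of $X$, then $\kappa(\widehat X)\ge\|y\|/\|\widehat X^Ty\|$.*

(b) *The singular values of $\widehat X$ lie in $[1/\kappa(X),\kappa(X)]$.*

(c) *If $B$ is nonsingular, then $\kappa(\widehat{BX})\le\kappa(B)^2\kappa(\widehat X)$.*

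*Proof.* For (a), we have $\sigma_{\max}(\widehat X)\ge1$ and $\|\widehat X^Ty\|\ge\sigma_{\min}(\widehat X)\|y\|$. For (b), the column norms of $X$ lie between its extreme singular values. For (c), $\widehat{BX}=B\widehat XE$ with $E$ diagonal and $\kappa(E)\le\kappa(B)$. □

The next lemma is a version of the estimate for residual bases in [6].

**Lemma 2.2.** *Let $L_1,\dots,L_s$ be orthonormal and let $w_j=w-\sum_{i\le j}\langle w,L_i\rangle L_i$. If $0<\|w_j\|\le\gamma\|w_{j-1}\|$ for $1\le j\le s$, with $\gamma<1$, then $W=[w_0|\dots|w_s]$ satisfies*

$$\kappa(\widehat W)\le4(1-\gamma^2)^{-3/2}.$$

*Proof.* Put $u_j=w_j/\|w_j\|$ and $\gamma_j=\|w_j\|/\|w_{j-1}\|$. Then $u_{j-1}-\gamma_ju_j=\pm(1-\gamma_j^2)^{1/2}L_j$, and $u_s$ is orthogonal to all $L_j$. Let $N$ have subdiagonal $\gamma_1,\dots,\gamma_s$ and zeros elsewhere. The columns of $\widehat W(I-N)$ are orthogonal, with norms in $[(1-\gamma^2)^{1/2},1]$. Finally, $\kappa(I-N)\le(1+\gamma)/(1-\gamma)\le4/(1-\gamma^2)$. □

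A matrix is called *standard Gaussian* if its entries are independent $N(0,1)$ variables.

**Lemma 2.3** (see [13, section 3]). *Let $C=\bar C+\varepsilon G$, where $\bar C$ is a fixed square matrix, $\varepsilon>0$, and $G$ is standard Gaussian. For every fixed vector $a$ and every $\delta>0$,*

$$\Pr\{\|C^{-1}a\|>\|a\|/(\delta\varepsilon)\}\le\delta.$$

## 3. The two GMRes processes.

Let $r_0\ne0$ and put

$$\mathcal K_s=\operatorname{span}\{r_0,\dots,A_K^{s-1}r_0\},\qquad \mathcal V_s=A_K\mathcal K_s,\qquad q_0=-A_Kr_0.$$

Let $P_s$ be the orthogonal projection on $\mathcal V_s$, with $P_0=0$. The GMRes residuals for (1.1) are $g_s=(I-P_s)r_0$.

**Definition 3.1.** *An index $s\ge1$ is regular if $\|g_0\|>\|g_1\|>\dots>\|g_s\|>0$.*

Let $s$ be regular. As $g_s\neq0$, the space $\mathcal K_s$ is not invariant, so $\dim\mathcal V_{s+1}=s+1$. The Gram–Schmidt process applied to $q_0,A_Kq_0,\dots,A_K^sq_0$ gives orthonormal vectors $L_1=q_0/\|q_0\|,L_2,\dots,L_{s+1}$, of which the first $j$ span $\mathcal V_j$. We have

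$$g_{j-1}-g_j=c_jL_j,\qquad c_j=\langle r_0,L_j\rangle\ne0\qquad(1\le j\le s). \tag{3.1}$$

The spaces $\mathcal V_j$ are also the Krylov subspaces generated by $A_H$ and $L_1$. Hence, for $1\le j\le s$,

$$\mathcal V_{j+1}=\operatorname{span}\{L_1\}\oplus A_H\mathcal V_j,\qquad A_HL_j\in\mathcal V_{j+1}\setminus\mathcal V_j. \tag{3.2}$$

**Definition 3.2.** *We put $\rho_j=\operatorname{dist}(L_1,A_H\mathcal V_j)$. If $A_H$ is nonsingular, we also put $x=A_H^{-1}L_1$ and $x_j=\langle x,L_j\rangle$.*

Thus $\rho_j$ is the GMRes residual norm for $A_Hx=L_1$ with initial guess zero, and $1=\rho_0\ge\dots\ge\rho_s>0$. By (3.2) there is a unique $z_s\in\mathcal V_{s+1}$ with

$$\langle z_s,L_1\rangle=1,\qquad z_s\perp A_H\mathcal V_s.$$

It is the residual vector of this second process divided by $\rho_s^2$. Consequently

$$\|z_s\|=1/\rho_s,\qquad P_{j+1}z_s=z_j\quad(j\le s). \tag{3.3}$$

We need two classical estimates [3, 12]. First, suppose that the symmetric part of $A_H$ is definite, and put

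$$\omega=\min_{\|v\|=1}\frac{|\langle A_Hv,v\rangle|}{\|A_H\|}>0,\qquad\gamma=(1-\omega^2)^{1/2}.$$

Then

$$\kappa_H\le1/\omega,\qquad\rho_{j+1}\le\gamma\rho_j, \tag{3.4}$$

where the second inequality follows by taking one minimal residual step. Second, if $A_H$ is symmetric with spectrum in $[\lambda_-,\lambda_+]\subset(0,\infty)$, Chebyshev polynomials give

$$\rho_s\le2\left(\frac{\sqrt{\lambda_+}-\sqrt{\lambda_-}}{\sqrt{\lambda_+}+\sqrt{\lambda_-}}\right)^s. \tag{3.5}$$

## 4. The quasi-Newton inverse least squares method.

### 4.1. Formulation of the algorithm.

**Algorithm 4.1.** *QN-ILS with $k\ge1$ parameters.*

1. Choose $p_0$, compute $r_0=K(p_0)$, and set $M_0=-I$.
2. For $s=0,1,\dots$:
   - a. Compute $\Delta_s=M_sr_s$ and $q_s=A_K\Delta_s$.
   - b. Define $M_{s+1}$ by $M_{s+1}q_i=\Delta_i$ for $i\le s$, and $M_{s+1}v=-v$ for $v\perp q_0,\dots,q_s$.
   - c. Choose real numbers $\theta_{s,i}$, $i\in I_s$.
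   - d. Compute $p_{s+1}$ from (1.2), and $r_{s+1}=r_s-\sum_{i\in I_s}\theta_{s,i}q_i$.

For $k=1$ this is Algorithm 5.1 of [5], and we write $\theta_s=\theta_{s,s}$. With no limit on $k$ it is Algorithm 5.2 of [5]. A *unit step* has $\theta_{s,s}=1$ and all other parameters zero. The quantity that we study is

$$\kappa_s=\kappa(\widehat Q_s),\qquad Q_s=[q_0|\dots|q_s].$$

**Theorem 4.1.** *Let $s$ be regular. For every choice of the parameters and for $1\le j\le s$, the vectors $q_0,\dots,q_j$ form a basis of $\mathcal V_{j+1}$, and*

$$q_j=c_jA_HL_j+q_{j-1}-\sum_{i\in I_{j-1}}\theta_{j-1,i}\,q_i. \tag{4.1}$$

*Proof.* We use induction, and show at the same time that $q_j=r_j-A_Hg_j$. This identity holds for $j=0$, and $q_0$ spans $\mathcal V_1$.

Suppose that $q_0,\dots,q_{j-1}$ span $\mathcal V_j$. Then $M_j=A_K^{-1}P_j-(I-P_j)$. Also $r_j-r_0\in\mathcal V_j$, so $(I-P_j)r_j=g_j$. Therefore

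$$q_j=A_KM_jr_j=P_jr_j-A_Kg_j=r_j-A_Hg_j.$$

Subtracting the identity for $j-1$ and using (3.1) gives (4.1). By (3.2), $q_j\in\mathcal V_{j+1}\setminus\mathcal V_j$. □

In particular, the matrices $M_j$ do not depend on the parameters, in agreement with [5, Theorem 5.1]. Regularity is needed: if GMRes first stagnates at step $j$, then $c_j=0$ and $q_j$ depends linearly on its predecessors (compare [11, 16]).

### 4.2. The condition number for unit steps.

**Theorem 4.2.** *Let $s$ be regular and let all steps be unit steps. Put $\bar\kappa=\kappa(A_H[L_1|\dots|L_s])$, which is at most $\kappa_H$ if $A_H$ is nonsingular. Then*

$$\frac1{\rho_s}\le\kappa_s\le\frac{4\bar\kappa^2}{\rho_s}. \tag{4.2}$$

*All singular values of $\widehat Q_s$ except possibly the smallest lie in $[1/\bar\kappa,\sqrt2\,\bar\kappa]$.*

*Proof.* By (4.1), $q_j=c_jA_HL_j$ for $j\ge1$. So $\widehat Q_s=[L_1|B]$, where $B$ has range $A_H\mathcal V_s$ and, by Lemma 2.1(b), singular values in $[1/\bar\kappa,\bar\kappa]$. Hence $\|\widehat Q_s\|\le\sqrt2\,\bar\kappa$, and the last assertion follows by interlacing.

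The lower bound is Lemma 2.1(a) with $y=z_s$. For the upper bound, let $w=\alpha L_1+B\beta$. Then $|\alpha|=|\langle w,z_s\rangle|\le\|w\|/\rho_s$, and

$$\|\beta\|\le\bar\kappa(\|w\|+|\alpha|)\le2\bar\kappa\|w\|/\rho_s.$$

Thus $\sigma_{\min}(\widehat Q_s)\ge\rho_s/(\sqrt5\,\bar\kappa)$, which gives (4.2). □

The numbers $c_j$ have dropped out. Fast convergence or near-stagnation on (1.1) affects only the lengths of the columns $q_j=c_jA_HL_j$.

*Remark.* Algorithm 4.1 of [5] uses the columns $r_{s+1}-r_i$ instead. Those with $i\ge1$ span $A_H\mathcal V_s$, and $r_{s+1}-r_0$ has distance $\|q_0\|\rho_s$ from this space. The scaled condition number of that matrix is therefore at least $\|r_{s+1}-r_0\|/(\|q_0\|\rho_s)$.

## 5. The effect of the step-length parameters.

Throughout this section $A_H$ is nonsingular.

### 5.1. A bound fixed by the first $k$ iterations.

For regular $s$, let $y_s\in\mathcal V_{s+1}$ be the unique vector with

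$$\langle y_s,L_1\rangle=1,\qquad y_s\perp q_1,\dots,q_s.$$

We also put $y_0=L_1$. Then $P_{j+1}y_s=y_j$ for $j\le s$, and Lemma 2.1(a) gives $\kappa_s\ge\|y_s\|$.

**Theorem 5.1.** *Consider Algorithm 4.1 with $k$ parameters, and let $s\ge k$ be regular. Put*

$$t=P_kA_H^Ty_k,\qquad D=1-\langle t,x\rangle.$$

*These quantities do not depend on the parameters $\theta_{j,i}$ with $j\ge k$. We have*

$$y_s=Dz_s+P_{s+1}A_H^{-T}t \tag{5.1}$$

*and*

$$\kappa_s\ge\frac{|D|}{(1+\kappa_H)\rho_s}. \tag{5.2}$$

*Proof.* The vector $y_k$ is determined by $q_0,\dots,q_k$, which proves the first assertion.

For $k<j\le s$, the vector $q_0$ does not occur in (4.1). Hence $\langle y_s,A_HL_j\rangle=0=\langle t,L_j\rangle$. For $j\le k$ we have $A_HL_j\in\mathcal V_{k+1}$, so $\langle y_s,A_HL_j\rangle=\langle y_k,A_HL_j\rangle=\langle t,L_j\rangle$.

The two sides of (5.1) thus have the same inner products with $A_H\mathcal V_s$. Both have inner product $1$ with $L_1$, so they are equal by (3.2).

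Finally, $\|t\|\le\|A_H\|\,\|y_s\|$, so (5.1) and (3.3) give $|D|/\rho_s\le(1+\kappa_H)\|y_s\|$. □

To escape (5.2), the first $k$ iterations must produce a vector $t$ with $\langle t,x\rangle=1$. They must therefore predict a linear functional of the solution of the second system. An error in this prediction cannot be repaired later.

### 5.2. One parameter per iteration.

**Corollary 5.2.** *For $k=1$, the bound (5.2) holds for all $\theta_1,\theta_2,\dots$ with*

$$D=1-(\theta_0-1)\frac{\langle q_0,A_H^{-1}q_0\rangle}{\langle r_0,q_0\rangle}.$$

*This number vanishes for at most one value of $\theta_0$.*

*Proof.* We have $q_1=c_1A_HL_1+(1-\theta_0)q_0$. The condition $y_1\perp q_1$ gives $t=(\theta_0-1)q_0/c_1$, where $c_1=\langle r_0,q_0\rangle/\|q_0\|$. □

*Remark.* The line search of [5, (5.3)] takes $\theta_0=\langle r_0,q_0\rangle/\|q_0\|^2$. If $A_H$ is symmetric with spectrum in $(0,1)$, this is never the exceptional value. Indeed, $\theta_0=\langle L_1,(I-A_H)^{-1}L_1\rangle$ and $D=x_1(1/x_1+1/\theta_0-1)$. By regularity $L_1$ is not an eigenvector, so the Cauchy–Schwarz inequality gives

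$$1/x_1+1/\theta_0<\langle A_HL_1,L_1\rangle+\langle(I-A_H)L_1,L_1\rangle=1.$$

We now show that the exceptional value does allow an escape, provided that all later step lengths are exceptional too.

**Theorem 5.3.** *Let $k=1$, let $s$ be regular, and let $A_H$ have a definite symmetric part. Then $x_1,\dots,x_s$ are nonzero. Define*

$$a_0=\|q_0\|,\qquad a_j=-c_j/x_j,\qquad\theta^*_{j-1}=1-a_j/a_{j-1}\qquad(1\le j\le s).$$

(a) *If $\theta_j=\theta_j^*$ for all $j<s$, then $\kappa_s\le4\omega^{-5}$.*

(b) *If $j<s$ is the first index with $\theta_j\ne\theta_j^*$, then, whatever the later step lengths,*

$$\kappa_s\ge\frac{\omega^2}2\left|\frac{\theta_j-\theta_j^*}{1-\theta_j^*}\right|\frac{\rho_j}{\rho_s}\ge\frac{\omega^2}2\left|\frac{\theta_j-\theta_j^*}{1-\theta_j^*}\right|\gamma^{-(s-j)}.$$

*Proof.* Put $w_i=(I-P_i)x$ for $0\le i\le s$. Then $A_Hw_i=L_1-A_HP_ix$ lies in $\mathcal V_{i+1}$ and has norm at least $\rho_i>0$. Since $w_{i-1}\perp\mathcal V_{i-1}$,

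$$\langle A_Hw_{i-1},w_{i-1}\rangle=\langle A_Hw_{i-1},L_i\rangle x_i.$$

It follows that $|x_i|\ge\omega\|w_{i-1}\|>0$, and hence that $\|w_i\|\le\gamma\|w_{i-1}\|$.

We have $q_0=a_0A_Hw_0$. If $q_{i-1}=a_{i-1}A_Hw_{i-1}$ and $\theta_{i-1}=\theta^*_{i-1}$, then (4.1) gives

$$q_i=a_iA_H(w_{i-1}-x_iL_i)=a_iA_Hw_i. \tag{5.3}$$

In case (a), this holds for all $i\le s$. Lemmas 2.1(c) and 2.2 give $\kappa_s\le4\kappa_H^2\omega^{-3}\le4\omega^{-5}$.

In case (b), (5.3) holds for $i\le j$, and

$$q_{j+1}=c_{j+1}A_HL_{j+1}+aA_Hw_j,\qquad a=(1-\theta_j)a_j.$$

Put

$$t'=-\frac a{c_{j+1}}L_{j+1},\qquad D'=1-\langle t',x\rangle=\frac{\theta_j-\theta_j^*}{1-\theta_j^*},\qquad y=D'z_s+P_{s+1}A_H^{-T}t'.$$

Then $\langle y,L_1\rangle=1$, and $\langle y,A_Hv\rangle=\langle t',v\rangle$ for $v\in\mathcal V_s$. Therefore $\langle y,A_Hw_i\rangle=1$ for $i\le j$, and $\langle y,q_{j+1}\rangle=0$. By (4.1), $y$ is also orthogonal to $q_{j+2},\dots,q_s$. Using (3.4), we get

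$$\|\widehat Q_s^Ty\|^2=\sum_{i\le j}\|A_Hw_i\|^{-2}\le\sum_{i\le j}\rho_i^{-2}\le(\omega\rho_j)^{-2}.$$

Moreover, $\|t'\|=|\langle y,A_HL_{j+1}\rangle|\le\|A_H\|\,\|y\|$, so

$$|D'|/\rho_s\le(1+\kappa_H)\|y\|\le2\|y\|/\omega.$$

Lemma 2.1(a) and (3.4) complete the proof. □

By (5.3), the exceptional step lengths make $q_i$ a multiple of the residual of the best approximation to $x$ from $\mathcal V_i$. They are defined through $x$, which the algorithm does not know.

### 5.3. Several parameters per iteration.

**Definition 5.4.** *A rule for the parameters is causal if each $\theta_{s,i}$ is a measurable function of $r_0,q_0,\dots,q_s$.*

These data determine $\Delta_0,\dots,\Delta_s$ and $M_{s+1}$. All rules in [5] are causal. We place no limit on the work that a rule may do.

**Theorem 5.5.** *For every $k\ge1$ there is a causal rule with $k$ parameters such that, for all regular $s\ge k$,*

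$$\kappa_s\le4\kappa_K\kappa_H(\kappa_K+\kappa_H)\frac{\rho_k}{\rho_s}.$$

*Proof.* Multiplying (4.1) by $A_K^{-1}$ gives

$$\Delta_j=c_j(L_j+M_jL_j)+\Delta_{j-1}-\sum_{i\in I_{j-1}}\theta_{j-1,i}\Delta_i.$$

The number $c_j$ and the vectors on the right are known when the $\theta_{j-1,i}$ are chosen. For $j\le k$ the sum contains all earlier directions, so we can make $\Delta_j$ orthogonal to them. After that we take unit steps.

Then $\widehat Q_s=[B_0|B]$, where $B_0=\widehat Q_k$ and the columns of $B$ are multiples of $A_HL_{k+1},\dots,A_HL_s$. By Lemma 2.1(b), the singular values of $B_0$ lie in $[1/\kappa_K,\kappa_K]$, and $\|\widehat Q_s\|\le\kappa_K+\kappa_H$.

Let $w=B_0\alpha+B\beta$ be a unit vector and put $\Lambda=\rho_k/\rho_s\ge1$. Write

$$B_0\alpha=A_Hv_1+u,\qquad B\beta=A_Hv_2,$$

with $v_1\in\mathcal V_k$, $v_2\in\mathcal V_s\cap\mathcal V_k^\perp$, and $u$ a multiple of $z_k$. By (3.3),

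$$\|u\|=\rho_k|\langle u,z_k\rangle|=\rho_k|\langle w,z_s\rangle|\le\Lambda.$$

The vectors $v_1$ and $v_2$ are orthogonal, and their sum is $A_H^{-1}(w-u)$. So each has norm at most $2\Lambda\|A_H^{-1}\|$. Consequently

$$\|\beta\|\le\|A_H\|\,\|v_2\|\le2\kappa_H\Lambda,\qquad\|\alpha\|\le\kappa_K\|B_0\alpha\|\le3\kappa_K\kappa_H\Lambda.$$

Thus $1/\sigma_{\min}(\widehat Q_s)\le4\kappa_K\kappa_H\Lambda$. □

This rule uses its freedom only in the first $k$ iterations. The next theorem shows that, for most matrices near any given one, using it in all later iterations does not change the growth in $s$.

**Theorem 5.6.** *Let $n\ge k+2$. Fix $\bar A\in\mathbb R^{n\times n}$, $r_0\ne0$, $\varepsilon>0$, and a causal rule with $k$ parameters, which may depend on these data. Let $A_K=\bar A+\varepsilon G$ with $G$ standard Gaussian, and let $0<\delta<1$. With probability at least $1-\delta$,*

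$$\kappa_s\ge\frac{\delta\varepsilon}{3\|A_K\|(\|A_H\|+\delta\varepsilon)}\cdot\frac{\rho_{k+1}}{\rho_s}\qquad\text{for all }k<s<n. \tag{5.4}$$

*Proof.* Almost surely $A_K$ and $A_H$ are nonsingular and all $s<n$ are regular. Indeed, these conditions say that finitely many rational functions of $A_K$ are nonzero, and they hold for a symmetric positive definite matrix with cyclic vector $r_0$.

Let $t$ and $D$ be as in Theorem 5.1, and put

$$\nu=A_H^{-T}t,\qquad d=\frac{\rho_{k+1}}{\|A_K\|\,(1+\|A_H\|/(\delta\varepsilon))}.$$

We will show that, with probability at least $1-\delta$,

$$|D|\ge d\|\nu\|. \tag{5.5}$$

*Step 1: a distance.* Put $\mathcal K=\mathcal K_{k+1}$. As $q_0=r_0-A_Hr_0$, the vectors $q_0$ and $r_0$ have the same distance from $A_H\mathcal K$. For $v\in\mathcal K$,

$$\|A_K\|\,\|r_0-A_Hv\|\ge\|A_Kr_0-A_HA_Kv\|\ge\rho_{k+1}\|q_0\|.$$

Therefore

$$1\ge\operatorname{dist}(L_1,A_H\mathcal K)\ge\rho_{k+1}/\|A_K\|, \tag{5.6}$$

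and in particular $d\le1$.

*Step 2: conditioning.* We condition on the action of $A_K$ on $\mathcal K$, a standard device in lower bounds for matrix-vector queries (see, e.g., [14]). Each Arnoldi vector of $\mathcal K$ is determined by the images of the preceding ones. Induction and rotation invariance show that, conditionally, $GW$ is standard Gaussian. Here the columns of $W$ form any orthonormal basis of $\mathcal K^\perp$ chosen from the conditioning data.

The rule is causal and $\Delta_0,\dots,\Delta_k\in\mathcal K$, so the conditioning fixes $q_0,\dots,q_k$ and $y_k$. Since $\mathcal V_k\subset\mathcal K$, it also fixes

$$t=\sum_{j\le k}\langle y_k,A_HL_j\rangle L_j\in\mathcal K.$$

If $t=0$, then (5.5) is trivial. We assume that $t\ne0$.

*Step 3: proof of (5.5).* Let $\mathcal S=A_H(\mathcal K\cap t^\perp)$, a space of dimension $k$. Let $h$ be the component of $A_Ht/\|t\|^2-L_1$ orthogonal to $\mathcal S$. Both are fixed by the conditioning, and $\|h\|\ge\rho_{k+1}/\|A_K\|$ by (5.6).

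The identity $\langle\nu,A_Hv\rangle=\langle t,v\rangle$ gives

$$\nu\perp\mathcal S,\qquad W^TA_H^T\nu=0,\qquad\langle\nu,h\rangle=1-\langle t,x\rangle=D.$$

Choose an orthonormal basis $[\,h/\|h\|\;|\;U\,]$ of $\mathcal S^\perp$ from the conditioning data, and write $\nu=\nu_0h/\|h\|+U\nu_1$. Then $D=\nu_0\|h\|$ and

$$\nu_0a+C\nu_1=0,\qquad a=W^TA_H^Th/\|h\|,\quad C=W^TA_H^TU.$$

The matrix $C$ is square, of order $n-k-1$. Conditionally, it is a fixed matrix plus $\varepsilon$ times a standard Gaussian matrix. It is conditionally independent of $a$, because $U^Th=0$. By Lemma 2.3, with probability at least $1-\delta$,

$$\|\nu_1\|\le|\nu_0|\,\|a\|/(\delta\varepsilon)\le|\nu_0|\,\|A_H\|/(\delta\varepsilon).$$

Together with the bound on $\|h\|$, this proves (5.5).

*Step 4: conclusion.* Assume (5.5). From $1=D+\langle\nu,L_1\rangle\le|D|(1+1/d)$ we get $|D|\ge d/2$. If $\rho_s\le d/3$, then (5.1) gives

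$$\kappa_s\ge\|y_s\|\ge|D|\left(\frac1{\rho_s}-\frac1d\right)\ge\frac d{3\rho_s}.$$

If $\rho_s>d/3$, the same bound follows from $\kappa_s\ge1$. This is (5.4). □

*Consequence.* Suppose that (5.4) holds, call its first factor $c$, and let $A_H$ have a definite symmetric part. By (3.4), a bound $\kappa_s\le\kappa_{\max}$ requires

$$k\ge s-1-\frac{\log(\kappa_{\max}/c)}{\log(1/\gamma)}.$$

So all but a logarithmic number of the available parameters are needed.

When all of them are used, good conditioning is possible. The GMRes-equivalent rule of [5] has $r_j=g_j$, and hence $q_j=-A_Kg_j$. If $\|g_j\|\le\gamma_0\|g_{j-1}\|$ with $\gamma_0<1$, Lemmas 2.1(c) and 2.2 give $\kappa_s\le4\kappa_K^2(1-\gamma_0^2)^{-3/2}$, in line with [6].

### 5.4. Symmetric matrices.

The perturbation in Theorem 5.6 is nonsymmetric, and one might expect symmetry to help. For symmetric $A_H$, the Lanczos recurrence and (4.1) show that two parameters suffice to make every $q_j$ a multiple of $L_{j+1}$, so that $\kappa_s=1$. However, this choice needs $\langle A_HL_j,L_j\rangle$ one product before it becomes available. We show that no fixed number of further parameters makes up for the delay. The proof uses an adversary who fixes the matrix as the products are requested, in the spirit of [8].

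**Theorem 5.7.** *Let $0<\lambda_-<\lambda_+$ with $1\notin[\lambda_-,\lambda_+]$. There is a constant $c>0$, depending only on $\lambda_\pm$, with the following property. For every $k\ge1$, every $n\ge k+2$, and every deterministic causal rule with $k$ parameters, there is a symmetric tridiagonal $A_H$ with spectrum in $[\lambda_-,\lambda_+]$ such that, for $r_0=e_1$,*

$$\kappa_s\ge\frac{c^k}{\rho_s}\ge\frac{c^k}2\left(\frac{\sqrt{\lambda_+}+\sqrt{\lambda_-}}{\sqrt{\lambda_+}-\sqrt{\lambda_-}}\right)^s\qquad(k\le s<n).$$

*Proof.* Put $\eta=(\lambda_+-\lambda_-)/6$, $R=1+\lambda_+$, and $\tau=\eta/R$. Let $A_H$ have off-diagonal entries $\eta$ and diagonal entries $h_i=(\lambda_++\lambda_-)/2\pm\eta$. By Gershgorin's theorem its spectrum lies in $[\lambda_-,\lambda_+]$. Thus $A_K$ is definite and $\|A_K\|\le R$.

We have $\mathcal K_j=\operatorname{span}\{e_1,\dots,e_j\}$, and all $s<n$ are regular. By causality, the quantities

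$$q_0,\dots,q_{j-1},\quad L_1,\dots,L_j,\quad y_{j-1},\quad c_j,\quad\theta_{j-1,i}$$

depend only on $h_1,\dots,h_j$.

*Step 1: choice of $h_1,\dots,h_k$.* Put

$$\alpha_j=\langle A_HL_j,L_j\rangle,\qquad\beta_j=\langle A_HL_j,L_{j+1}\rangle,\qquad\xi_j=\langle y_{j-1},L_j\rangle,$$

so that $\xi_1=1$, and let $\beta_0=\xi_0=0$. Taking the inner product of (4.1) with $y_j$ shows that

$$\langle y_j,A_HL_j\rangle=\beta_j\xi_{j+1}+\alpha_j\xi_j+\beta_{j-1}\xi_{j-1}$$

depends only on $h_1,\dots,h_j$. So do $\xi_j$ and $\beta_{j-1}\xi_{j-1}$.

Given these entries, $\alpha_j$ is an affine function of $h_{j+1}$ with slope $\langle L_j,e_{j+1}\rangle^2$. This slope is at least $\tau^2$, because $L_j$ is a multiple of $(I-P_{j-1})A_Ke_j$, a vector of norm at most $R$ whose entry $j+1$ equals $\eta$.

One of the two values of $h_{j+1}$ therefore gives $|\beta_j\xi_{j+1}|\ge\eta\tau^2|\xi_j|$, and hence $|\xi_{j+1}|\ge\tau^3|\xi_j|$. We choose $h_1$ arbitrarily and $h_2,\dots,h_k$ in this way, and obtain

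$$|\xi_k|\ge\tau^{3k-3}. \tag{5.7}$$

*Step 2: two continuations.* Fix all remaining diagonal entries except $h_{k+2}$. Its two values give matrices $A_H$ and $A_H'$, with associated quantities $x,D$ and $x',D'$. The two runs share $L_1,\dots,L_{k+1}$, $y_k$, and $t$, and $P_kA_H=P_kA_H'$.

Write $u_j=\langle u,L_j\rangle$ for any vector $u$. Summing the three-term recurrence gives

$$[u,v]:=\beta_k(u_kv_{k+1}-u_{k+1}v_k)=\langle u,P_kA_Hv\rangle-\langle v,P_kA_Hu\rangle.$$

Since $P_kA_Hx=P_kA_Hx'=L_1$ and $P_kA_Hy_k=t$, we have

$$[y_k,x]=D,\qquad[y_k,x']=D',\qquad[x',x]=x_1'-x_1.$$

Expanding these three determinants gives $\xi_k(x_1'-x_1)=x_k'D-x_kD'$. As $\|x\|,\|x'\|\le1/\lambda_-$,

$$\max(|D|,|D'|)\ge\tfrac12\lambda_-|\xi_k|\,|x_1'-x_1|. \tag{5.8}$$

*Step 3: the continuations are separated.* By symmetry,

$$|x_1'-x_1|=|\langle x',(A_H-A_H')x\rangle|=2\eta\,|\langle x,e_{k+2}\rangle\langle x',e_{k+2}\rangle|.$$

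Moreover, $x=(A_H^{-1}e_1-e_1)/\|q_0\|$ with $\|q_0\|\le R$.

Let $E=\operatorname{diag}((-1)^i)$. The matrix $N=I-EA_HE/R$ has nonnegative entries, off-diagonal entries $\tau$, and norm less than $1$. The series $EA_H^{-1}E=R^{-1}\sum_{i\ge0}N^i$ shows that

$$|\langle x,e_{k+2}\rangle|\ge\tau^{k+1}/R^2.$$

The same bound holds for $x'$. With (5.7) and (5.8), this yields $\max(|D|,|D'|)\ge\lambda_-\tau^{5k}/R^3$.

We take the matrix that attains this maximum. The theorem follows from (5.2) and (3.5), with

$$c=\tau^5\min\left\{1,\frac{\lambda_-^2}{(\lambda_-+\lambda_+)R^3}\right\}.\qquad\square$$

## 6. Two illustrative examples.

### 6.1. The one-dimensional advection-diffusion problem.

Consider the test of [5, section 6.2], with $n=50$. Its scaling is not specified there, and we multiply the difference equations by the square of the mesh width. Then

$$A_K=\operatorname{tridiag}(-1-\zeta,\;2+\zeta,\;-1),\qquad\zeta=1/510,\qquad r_0=e_n.$$

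The symmetric part of $A_K$ is positive definite and $e_n$ is cyclic, so all $s<50$ are regular.

A diagonal similarity with condition number $(1+\zeta)^{49/2}<1.05$ makes $A_H$ symmetric, with spectrum in $[1,5.004]$. The Chebyshev bound gives $\rho_s\le2.1\cdot2.61^{-s}$. For unit steps, Theorem 4.2 then yields

$$\kappa_{40}>10^{16}.$$

At that point the system is far from solved. The orthogonality conditions for $g_s$ give

$$\|g_s\|^{-2}=\sum_{j=0}^{s}\Big(\sum_{i=0}^{j}(1+\zeta)^i\Big)^2,$$

so $\|g_{40}\|>5\cdot10^{-3}$.

For the line search of [5], evaluating Corollary 5.2 gives $D\approx0.033$. As $\kappa_H\le5.004$, it follows that $\kappa_{45}>10^{16}$. These bounds concern the exact matrices under the stated scaling, and are not an analysis of the floating-point runs in [5].

### 6.2. The influence of scaling.

Let $T_\xi=\operatorname{tridiag}(-1,2\xi,-1)$, $A_K=\mu T_1$ with $\mu\ne0$, and $r_0=e_1$. The factor $\mu$ plays the role of a constant mixing parameter. It has no effect on the GMRes residuals $g_s$.

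If $\mu>-1/4$, the spectrum of $A_H$ lies between the positive numbers $1$ and $1+4\mu$. With unit steps, $\kappa_s$ then grows exponentially, uniformly in $n$, by (3.5) and (4.2).

If $\mu\le-1/4$, then $A_H=\mu T_\xi$ with $\xi=1+1/(2\mu)\in[-1,1)$, and the growth is at most polynomial. To see this, let $s\le n-2$. The Chebyshev polynomials of the second kind satisfy $|U_j|\le j+1$ on $[-1,1]$, so back substitution gives

$$\|v\|\le\tfrac12(s+2)^2\|T_\xi v\|\qquad(v\in\mathcal K_{s+1},\ |\xi|\le1). \tag{6.1}$$

Thus $\bar\kappa\le2(s+2)^2$. The vector $(U_0(\xi),\dots,U_s(\xi),0,\dots,0)^T$ is orthogonal to $A_H\mathcal K_s$, so $\operatorname{dist}(e_1,A_H\mathcal K_s)\ge(s+1)^{-3/2}$. Applying (6.1) to $T_1$ gives $\rho_s\ge(2/\sqrt5)(s+2)^{-7/2}$. By (4.2), unit steps give

$$\kappa_s\le18(s+2)^{15/2}.$$

Hence $\mu=-1/4$ separates exponential from polynomial growth in this example.

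## 7. Conclusions.

On linear systems, in exact arithmetic and without stagnation, the scaled least squares matrix of QN-ILS with unit steps loses rank at the rate at which GMRes converges for the nonsingular fixed-point matrix $A_H$. Step lengths can prevent this only by predicting a linear functional of $A_H^{-1}q_0$. When $A_H$ has a definite symmetric part, one parameter per iteration suffices if the prediction is exact at every step.

For causal rules with $k$ parameters, and for Gaussian perturbations of any matrix, the best attainable growth lies with high probability between $\rho_{k+1}/\rho_s$ and $\rho_k/\rho_s$, up to factors independent of $s$ and $k$. When $\rho_s$ decays geometrically, the GMRes-equivalent variant of [5] therefore cannot be cut down to a few parameters and remain well conditioned. Our results do not cover other modifications, such as varying mixing parameters or the removal of columns.
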